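# Attention Biclustering is Hard: A Short Proof using Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Attention Biclustering is NP-hard, a theorem of Daras, Kitaev, Odena and Dimakis. The problem asks for the balanced clustering of queries and keys that best approximates a softmax attention map. The original argument treats a problem without the softmax and then transfers its hardness by a perturbation analysis. Ours is a single reduction from 3-Partition: we make the attention map almost block-diagonal, so that the error is small exactly when the blocks are packed whole into the clusters. The same proof shows that the problem is inapproximable, even in embedding dimension two. A second short proof gives hardness for clusters of constant size.

## 1 Introduction

One way to avoid the quadratic cost of attention is to split queries and keys into clusters of equal size and attend only inside each cluster. In the paper introducing SMYRF, Daras et al. [1] named the search for the best such split *Attention Biclustering*. Their main theorem is that this problem is NP-hard. They left its approximability open.

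Their proof, the only earlier one we know, has two stages. The first uses gadgets and an exchange argument to reduce three-dimensional matching to a clustering problem without the softmax. The second adds a special key for each query, with some inner products equal to $-\infty$. It then bounds the softmax denominators and argues that two nearby objectives have the same maximizer.

Neither stage is needed. The balance constraint is already a bin packing constraint, and the softmax makes it easy to exploit.

**Our Contributions:**

**1)** We prove the theorem of [1] with one direct reduction and two elementary estimates. The instance consists of copies of scaled standard basis vectors.

**2)** By changing one parameter, we rule out approximation within exponential factors unless P = NP. This answers the inapproximability question of [1].

**3)** We give an independent short proof in which each cluster has three queries and three keys.

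## 2 Background

Let the rows of the rational matrices $Q$ and $K$ be the queries $q_i$ and the keys $k_j$, all of dimension $d$. Write $P=QK^T$, and let $\sigma$ be the row-wise softmax. The attention map $M=\sigma(P)$ has entries

$$
M_{ij}=\frac{e^{q_i\cdot k_j}}{\sum_{l} e^{q_i\cdot k_l}} .
$$

All our instances have the same number $N$ of queries and keys. Hardness in this case implies hardness in general.

We start from two textbook problems [2]. The main proof uses only the first.

**3-Partition.** The input is a list of positive integers $a_1,\dots,a_{3L}$ and an integer $B$, with $B/4<a_t<B/2$ and $\sum_t a_t=LB$. The question is whether the list can be split into $L$ groups, each of sum $B$. This is NP-complete even when the integers are written in unary.

**Partition into Triangles.** The input is a simple graph whose number of vertices is divisible by three. The question is whether vertex-disjoint triangles cover all the vertices. This is NP-complete.

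## 3 Attention Clustering as Packing

### 3.1 Motivation

Suppose that tokens come in types, and that each query attends almost only to the keys of its own type. A clustering that keeps every type together loses almost nothing. A clustering that splits a type erases a large entry of the attention map. Since the clusters have a fixed size, keeping every type together means packing items of given sizes into equal bins.

### 3.2 Problem Formulation

We use the formulation of [1]. Let $L$ divide both the number of queries and the number of keys. A *balanced clustering* $\mathcal C$ assigns each query and each key to one of $L$ clusters, so that every cluster receives a $1/L$ fraction of the queries and a $1/L$ fraction of the keys.

Let $\hat P_0$ agree with $P$ on pairs in a common cluster and equal $-\infty$ elsewhere, and put $\hat M=\sigma(\hat P_0)$. Thus row $i$ of $\hat M$ is obtained from row $i$ of $M$ by erasing the keys outside the cluster of $q_i$ and rescaling the remaining entries to sum to one.

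**Attention Biclustering:** Given $Q$, $K$ and $L$, find a balanced clustering that minimizes

$$
\operatorname{err}(\mathcal C)=\|\sigma(\hat P_0)-\sigma(P)\|_F=\|\hat M-M\|_F. \tag{1}
$$

Queries and keys are indexed by position, so vectors may repeat. This convention does not affect NP-hardness: appending $(i,0)$ to $q_i$ and $(0,j)$ to $k_j$ makes all vectors distinct and leaves $P$ unchanged.

### 3.3 Complexity of the Problem

**Theorem 1** (Daras et al. [1]). *Minimizing (1) over balanced clusterings is NP-hard.*

The proof is in Appendix A. It covers both finding an optimal clustering and deciding whether the optimum is at most a given rational number. Each number $a_t$ of a 3-Partition instance becomes a type with $a_t$ queries and $a_t$ keys. Splitting a type costs at least $1/N$, while a packing has exponentially small error. This gap also gives the next result.

**Theorem 2.** *Fix an integer $c\ge1$. Unless P = NP, no polynomial-time algorithm always returns a balanced clustering whose error is within a factor $2^{N^c}$ of the optimum. This holds even for instances with $d=2$. It also holds for instances with $Q=K$.*

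The clusters in this reduction grow with the input. Theorem 1 places no restriction on their size, but the argument of [1] uses clusters of constant size, and SMYRF is mostly run in that regime. We therefore treat it as well, in Appendix C.

**Theorem 3.** *Finding an optimal balanced clustering is NP-hard even when $L=N/3$.*

## 4 Related work

The problem and Theorem 1 are due to Daras et al. [1]. We use none of their intermediate results.

The idea of our main reduction comes from Andreev and Räcke [3]. They showed that perfectly balanced graph partitioning has no finite approximation ratio unless P = NP, by turning each number of a 3-Partition instance into a connected component of that size. Feldmann [4] developed this into a general framework. Our observation is that the idea applies directly to objective (1), although the softmax has no zero entries and its denominators depend on the clustering.

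Scaling logits to make the softmax act like a hard maximum is a standard device. It is used, for example, in the lower bounds of Saha et al. [5] and Haverbeck et al. [6]. Those works concern the fine-grained cost of evaluating attention, rather than the choice of a balanced clustering. Geh et al. [7] reduce Partition to key-value cache eviction, a different problem in which the numbers are stored in the value vectors. Our two-dimensional embedding is the classical lifting to a parabola [8].

Appendix C uses a heavy diagonal to tie each query to one key. The special keys of [1] play a similar role. Ermakov [9] also uses a heavy diagonal, in a reduction from Minimum Bisection to fitting a block-diagonal pattern without renormalization.

## 5 Conclusions

Attention Biclustering is hard because it contains bin packing. This gives a short proof of NP-hardness and also excludes multiplicative approximation guarantees. The inapproximability relies on exact balance and on instances with a very small optimum. It leaves room for guarantees that allow some imbalance or an additive error, and it does not limit how well clustering heuristics work on trained models.

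# Appendix

## A NP-hardness via 3-Partition

**Proof of Theorem 1.** Take a 3-Partition instance written in unary, and set $N=LB$ and $\lambda=3N$. Let $u_1,\dots,u_{3L}$ be the standard basis of $\mathbb R^{3L}$. For each $t$, create $a_t$ queries equal to $\lambda u_t$ and $a_t$ keys equal to $u_t$, and say that they have *type* $t$. Ask for $L$ clusters, so that each holds $B$ queries and $B$ keys. This construction takes polynomial time.

In each row of $P$, the keys of the query's type attain the maximum, and all other keys are at least $\lambda$ below it. Hence

$$
M_{ij}\ge \frac1N \ \text{ if } q_i,k_j \text{ have the same type},\qquad M_{ij}\le e^{-\lambda}\ \text{ otherwise.} \tag{2}
$$

Call a balanced clustering *intact* if every query shares its cluster with all keys of its type. Equivalently, for each $t$, the $a_t$ queries and $a_t$ keys of type $t$ lie in a single cluster. So an intact clustering exists if and only if the numbers $a_t$ can be split into $L$ groups of sum $B$.

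If $\mathcal C$ is not intact, then $\hat M_{ij}=0$ for some query and key of the same type. By (2),

$$
\operatorname{err}(\mathcal C)\ge \frac1N. \tag{3}
$$

If $\mathcal C$ is intact, then by (2) the erased entries of any row sum to at most $Ne^{-\lambda}$. The other entries of the row can only increase, and their total increase equals the erased mass, since the row still sums to one. The Frobenius norm is at most the sum of the absolute values of the entries. Summing over the $N$ rows gives

$$
\operatorname{err}(\mathcal C)\le 2N^2e^{-\lambda}. \tag{4}
$$

Since $e^{\lambda}=(e^{N})^3\ge(2N)^3$, the optimum is at most $1/(4N)$ for a yes-instance and at least $1/N$ for a no-instance. Thus we can decide 3-Partition by comparing the optimum with $1/(2N)$, or by checking whether an optimal clustering is intact. ∎

## B Inapproximability

**Proof of Theorem 2.** Use the construction above with $\lambda=3N+N^c$, which still takes polynomial time. By (4), on a yes-instance a $2^{N^c}$-approximation algorithm returns a clustering with error at most

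$$
2^{N^c}\cdot 2N^2e^{-3N-N^c}\le\frac1{4N}.
$$

By (3), this clustering is intact. On a no-instance no clustering is intact, so inspecting the output decides 3-Partition.

The argument uses the vectors only through (2). To obtain $d=2$, let the queries of type $s$ be $\lambda(2s,-1)$ and the keys of type $t$ be $(t,t^2)$. Their inner product is $\lambda s^2-\lambda(s-t)^2$. For fixed $s$, it is largest at $t=s$ and smaller by at least $\lambda$ at every other $t$, so (2) holds.

To obtain $Q=K$ instead, let both the queries and the keys of type $t$ be $\lambda u_t$. The gap in each row is then $\lambda^2\ge\lambda$, so (2) holds again. ∎

## C Clusters of constant size

**Proof of Theorem 3.** Let $G$ be an instance of Partition into Triangles, with $N$ vertices and adjacency matrix $A$. We may assume that every vertex has at least two neighbors, since otherwise the answer is no. Set

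$$
Q=A+NI,\qquad K=I,\qquad L=N/3 .
$$

Each vertex then indexes one query and one key.

Fix a vertex $v$, and let $w$ be row $v$ of $M$. Its entries are proportional to $e^N$ at $v$, to $e$ at the neighbors of $v$, and to $1$ elsewhere. Since $e^N>e(N-1)$, we have $w_v>1/2$.

Suppose that query $v$ is clustered with the triple of keys $S$. Put $m=\sum_{j\in S}w_j$ and $r=\sum_{j\in S}w_j^2$. The contribution of row $v$ to $\operatorname{err}(\mathcal C)^2$ is

$$
\sum_{j\notin S}w_j^2+\Big(\frac1m-1\Big)^2r=\|w\|_2^2-h(m)\,r,
\qquad h(m)=1-\Big(\frac1m-1\Big)^2 .
$$

The function $h$ is increasing on $(0,1]$ and positive on $(1/2,1]$.

Call $S$ *good for $v$* if it consists of $v$ and two of its neighbors. The good triples are exactly those carrying three largest entries of $w$. They share the same values $m^*>1/2$ and $r^*$, and every other triple has $m<m^*$ and $r<r^*$. For any such other triple,

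$$
h(m)\,r\le h(m^*)\,r<h(m^*)\,r^* .
$$

So the good triples, and only they, minimize the contribution of row $v$.

Suppose that $G$ has a partition into triangles. Clustering the queries and keys of each triangle together minimizes all rows at once. Therefore every optimal clustering gives every query a good triple. In such a clustering each query $v$ is with key $v$, so the queries and the keys of a cluster are indexed by the same three vertices. Each of these vertices is adjacent to the other two, so the key triples are triangles.

Conversely, if the key triples of a balanced clustering are triangles, they form a partition of $G$ into triangles. Inspecting any optimal clustering therefore decides the instance. ∎
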